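\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Beyond the Worst Direction: An Optimal Method with Batching for Monotone Finite-Sum Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-Sum VIs beyond the Worst Direction}
\institute{}
\maketitle

\begin{abstract}
Variance reduction solves a monotone variational inequality with $n$ Lipschitz terms in $\cO(n+\sqrt n\bar L/\varepsilon)$ oracle calls, with or without batching. The constant $\bar L$ reflects the single direction in which the terms vary fastest. We show that it can be replaced by a root mean square over $K$ orthogonal directions, where $K$ is the number of passes over the data. No assumption on the operators is added, no logarithm is lost, and the method needs no Lipschitz constants. If the terms, possibly nonlinear and non-monotone, are Lipschitz in an unknown matrix seminorm of bounded trace, the complexity drops to $\cO(n+(n/\varepsilon)^{2/3})$ for all batch sizes up to $\sqrt n$. The results hold both for the gap and for the residual. For every possible decay of the directional constants, we prove a matching lower bound against randomized algorithms with bounded queries.
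\keywords{stochastic optimization \and variational inequalities \and finite-sum problems \and batching \and lower bounds}
\end{abstract}

\section{Introduction}

We study the variational inequality
\begin{equation}\label{eq:VI}
\text{find } x^*\in\R^d:\quad \ip{F(x^*)}{x-x^*}+g(x)-g(x^*)\ge0\quad\text{for all } x\in\R^d,
\end{equation}
with a monotone operator $F$ and a proper closed convex function $g$. Equivalently, $0\in F(x^*)+\partial g(x^*)$. Two standard special cases explain the interest in this problem \cite{FP}.

\begin{example}[Minimization]
For a smooth convex $f$ and $F=\nabla f$, the solutions of \eqref{eq:VI} are the minimizers of $f+g$.
\end{example}

\begin{example}[Saddle point]
For a smooth convex-concave $f$, take $F=[\nabla_{x_1}f,-\nabla_{x_2}f]$ and $g=g_1(x_1)+g_2(x_2)$. Then \eqref{eq:VI} describes the saddle points of $f(x_1,x_2)+g_1(x_1)-g_2(x_2)$.
\end{example}

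When such a problem is built from data, its operator is an average
\begin{equation}\label{eq:sum}
F(x)=\frac1n\sum_{i=1}^nF_i(x),
\end{equation}
and a method is charged for each evaluation of a term $F_i$. The standard estimates describe the terms by one Lipschitz constant, as though they varied equally fast in all directions. This is often far from true. In a linear model, for instance, each term changes along a single feature vector. The directions of fast variation are in general not known in advance, which leads to the following question.

\begin{quote}
\textit{Can a method with batching for \eqref{eq:VI}+\eqref{eq:sum} keep the worst-case optimal complexity and automatically become faster when few directions are bad? What is the best possible gain?}
\end{quote}

\textbf{Our contribution and related works.}
The extragradient method \cite{Kor,Nem} reaches gap $\varepsilon$ with $\cO(nL/\varepsilon)$ calls. Variance reduction lowers this to $\cO(n+\sqrt n\bar L/\varepsilon)$ \cite{CJST,AM}. Our starting point is the theorem of Pichugin, Pechin, Beznosikov and Gasnikov \cite{PPBG}. With batches of size $b$, and a full evaluation of $F$ made with probability $p$, their method needs
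\begin{equation}\label{eq:old}
\cO\left(\left(\frac{\bar L}{\sqrt{pb}}+L\right)\frac{D^2}{\varepsilon}\right)
\end{equation}
iterations, where $D$ is the radius of the test set. Hence batches of size up to $\sqrt n\bar L/L$ do not increase the oracle complexity. A non-Euclidean version is given in \cite{PPBNG}. For the residual, which is a stronger criterion, the same oracle complexity was obtained up to logarithms by Cai et al.\ \cite{CAD} and without them by Zhou \cite{Zhou}. The lower bounds of \cite{HXZ,Zhou} match these estimates when only $\bar L$ is fixed.

We attach to every problem two non-increasing sequences $L_{[K]}\le L$ and $\bar L_{[K]}\le\bar L$, which average directional Lipschitz constants over $K$ orthogonal directions. Our results are as follows (see also Table~\ref{tab}).
\begin{itemize}
\item Both constants in \eqref{eq:old} can be replaced by $L_{[K]}$ and $\bar L_{[K]}$, where $K$ is of the order of the number of full evaluations (Theorem~\ref{th:gap}). The oracle complexity is never worse in order than that of \cite{PPBG}. Its exponent in $1/\varepsilon$ is smaller whenever $\bar L_{[K]}$ decays polynomially.
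\item The same improvement holds for the residual (Theorem~\ref{th:res}), which sharpens the bound of \cite{Zhou} on the number of calls of the terms.
\item For every possible decay of $\bar L_{[K]}$, the resulting oracle complexity is optimal up to an absolute constant (Theorem~\ref{th:low}).
\end{itemize}

The closest idea in the literature is due to Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}, who solve matrix games with $\tilde\cO(\varepsilon^{-2/3})$ full matrix-vector products. In their method a step either makes progress or reveals a part of the matrix, and a Frobenius norm limits the number of steps of the second kind. Spectral decay is exploited for minimization in \cite{Liu}. We borrow the dichotomy of \cite{KOS1}. However, nonlinear terms offer no matrix to learn, and we must control the sampling variance as well as the operator. We therefore change the metric along the bad directions, and pay for these changes with cutting planes. The origins of the other ingredients are given where they appear.

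\begin{table}[t]
\centering\small
\caption{Oracle complexities for \eqref{eq:VI}+\eqref{eq:sum} with $D=1$; the additive term $n$ is omitted. \emph{Notation:} $b$ is the batch size, $\bar L_{[K]}\le\bar L$ is defined in \eqref{eq:profile}, and $\sigma$ is defined after \eqref{eq:H}.}\label{tab}
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference}&\textbf{Complexity}&\textbf{Criterion}\\\hline
Nemirovski \cite{Nem}&$\cO(nL/\varepsilon)$&gap\\\hline
Alacaoglu, Malitsky \cite{AM}, $b=1$&$\cO(\sqrt n\bar L/\varepsilon)$&gap\\\hline
Pichugin et al.\ \cite{PPBG}&$\cO((\sqrt n\bar L+bL)/\varepsilon)$&gap\\\hline
Zhou \cite{Zhou}&$\cO(\sqrt n\bar L/\varepsilon)$&residual\\\hline\hline
This paper&$\cO\big(n\min\{K:\sqrt n\bar L_{[K]}+bL_{[K]}\le\varepsilon nK\}\big)$&both\\\hline
This paper, $b\le\sqrt n$, $q\ge2$&$\cO\big(n^{\frac{q+2}{2q+2}}(\|\sigma\|_q/\varepsilon)^{\frac q{q+1}}\big)$&both\\\hline
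This paper, lower bound&$\Omega\big(n\min\{K:\bar L_{[K]}\le\varepsilon\sqrt nK\}\big)$&both\\\hline
\end{tabular}
\end{table}

\section{Problem Setup and Assumptions}\label{sec:setup}

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=\ip{x}{Ax}$. For a batch $S$ of $b$ indices we write $F_S=\frac1b\sum_{i\in S}F_i$. As in \cite{PPBG}, only evaluations of the terms are counted, and the map $\prox_{\alpha g}$ is free. We are given a point $x^0$ and a radius $D>0$, and we put $\cB=\{u:\|u-x^0\|\le D\}$.

\begin{assumption}\label{ass}
\hspace{0cm}
\begin{itemize}
\item Problem \eqref{eq:VI}+\eqref{eq:sum} has a solution.
\item The operator $F$ is monotone and $L$-Lipschitz on $\R^d$.
\item For all $x,y\in\R^d$ we have $\frac1n\sum_i\|F_i(x)-F_i(y)\|^2\le\bar L^2\|x-y\|^2$.
\end{itemize}
\end{assumption}
This follows from Assumption 1 of \cite{PPBG}, where each $F_i$ is $L_i$-Lipschitz and $\bar L^2=\frac1n\sum_iL_i^2$. The terms need not be monotone.

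The Lipschitz constants along a vector $h$ are defined by
\begin{align*}
\ell(h)&=\sup_{x,\ \tau>0}\frac1\tau\|F(x+\tau h)-F(x)\|,\\
\bar\ell(h)&=\sup_{x,\ \tau>0}\frac1\tau\Big(\frac1n\sum_{i=1}^n\|F_i(x+\tau h)-F_i(x)\|^2\Big)^{1/2}.
\end{align*}
Both functions are seminorms, and $\ell\le\bar\ell$. For an integer $K\ge1$, let
\begin{equation}\label{eq:profile}
\bar L_{[K]}^2=\max\Big\{\frac1K\sum_{k=1}^K\bar\ell(u_k)^2\ :\ \sum_{k=1}^Ku_ku_k^\top\preceq I\Big\},
\end{equation}
and define $L_{[K]}$ in the same way from $\ell$. For $K\le d$ the maximum is attained, by convexity, at an orthonormal system. Clearly $\bar L_{[K]}\le\bar L$ and $L_{[K]}\le\min\{L,\bar L_{[K]}\}$. Deleting the smallest term in \eqref{eq:profile}, or adding a zero vector, shows that
\begin{equation}\label{eq:mono}
\bar L_{[K]}\text{ is non-increasing},\qquad K\bar L_{[K]}^2\text{ is non-decreasing},
\end{equation}
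and the same is true of $L_{[K]}$.

These constants can be bounded through any matrix $H\succeq0$ such that
\begin{equation}\label{eq:H}
\frac1n\sum_{i=1}^n\|F_i(x)-F_i(y)\|^2\le\|x-y\|_H^2\quad\text{for all }x,y.
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $H^{1/2}$, padded with zeros. For vectors as in \eqref{eq:profile}, the matrix $X=\sum_ku_ku_k^\top$ satisfies $0\preceq X\preceq I$ and $\tr X\le K$, and $\sum_k\bar\ell(u_k)^2\le\tr(HX)$. Therefore
\begin{equation}\label{eq:spec}
\bar L_{[K]}\le\Big(\frac1K\sum_{j\le K}\sigma_j^2\Big)^{1/2}\le\|\sigma\|_q\,K^{-1/q}\quad\text{for all }q\ge2.
\end{equation}

\section{Main Part}

The method works in epochs of at most $m$ iterations, so $m$ plays the role of $1/p$ in \eqref{eq:old}. An epoch (Algorithm~\ref{alg:epoch}) receives a centre $c$, a preconditioner $Q$ and a radius $\rho$. It looks for a point $y$ and a vector $v\in F(y)+\partial g(y)$ with
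\begin{equation}\label{eq:test}
\ip{v}{c-y}+\varepsilon\ge\frac\rho4\|v\|_Q .
\end{equation}
We call the epoch \emph{successful} if \eqref{eq:test} holds. Its iterations are optimistic steps \cite{Pop} anchored at $c$ \cite{Hal}, in the manner of \cite{LK21,TL,COZ}. The estimator $\Delta^t$ is of STORM type \cite{CO}, with the extra control variate $F(c)$; anchoring and STORM are also combined in \cite{LK26}.

An epoch also returns two random directions along which it has moved. Given vectors $h_j$ with $\sum_j|h_j|^2\le1$, the operation \textsc{Draw} returns $h_j/|h_j|$ with probability $|h_j|^2$, and returns $0$ with the remaining probability. We will show that an epoch is likely to succeed unless these directions have large Lipschitz constants.

\begin{algorithm}[t]
\caption{\textsc{Epoch}$(c,Q,\rho,\varepsilon)$: Anchored Optimistic Steps with Batching}\label{alg:epoch}
\begin{algorithmic}[1]
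\State \textbf{Parameters:} length $m$, batch size $b$; here $0\prec Q\preceq I$ and $|h|=\|h\|_{Q^{-1}}$
\State \textbf{Initialization:} $\eta=\frac{\rho^2}{2m\varepsilon}$, $y^0=z^0=c$, $r^0=0$, $\Delta^0=F(c)$
\For{$t=1,\dots,m$}
\State $a^t=\frac1tc+\frac{t-1}ty^{t-1}$, \quad $z^t=a^t-\frac1tr^{t-1}$
\State Form $S^t$ from $b$ independent uniform indices
\State $\Delta^t=F_{S^t}(z^t)+\frac{t-1}t\big(\Delta^{t-1}-F_{S^t}(z^{t-1})\big)+\frac1t\big(F(c)-F_{S^t}(c)\big)$\label{l:est}
\State Find $y^t$ and $\omega^t\in\partial g(y^t)$ with $|y^t-a^t+\eta Q(\Delta^t+\omega^t)|\le\frac{\rho}{32m^{3/2}}$\label{l:prox}
\State $r^t=t(a^t-y^t)$, \quad $\delta^t=r^t-r^{t-1}$, \quad $R_t^2=|r^t|^2+\sum_{j\le t}|\delta^j|^2+\frac tm\rho^2$
\State \textbf{if} $R_t\ge\rho$ \textbf{then} set $T=t$ and leave the loop
\EndFor
\State $e=\textsc{Draw}\big(\frac{\delta^t}{R_T}:t\le T\big)$, \quad $\bar e=\textsc{Draw}\big(\frac{z^t-c}{\rho\sqrt{10m}},\frac{(t-1)(z^t-z^{t-1})}{\rho\sqrt{10m}}:t\le T\big)$\label{l:draw}
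\State \Return $y=y^T$, $v=F(y^T)+\omega^T$, $e$, $\bar e$
\end{algorithmic}
\end{algorithm}

Line~\ref{l:prox} needs only the Euclidean proximal map. Put $\psi(y)=\frac12|y-a^t|^2+\eta\ip{\Delta^t}{y}$ and $\alpha=\lambda_{\min}(Q)$. The map $y\mapsto y^+=\prox_{\alpha\eta g}(y-\alpha\nabla\psi(y))$ is a $(1-\alpha)$-contraction. It supplies $\omega\in\partial g(y^+)$ with $\nabla\psi(y^+)+\eta\omega=(\alpha^{-1}I-Q^{-1})(y-y^+)$, so the error in line~\ref{l:prox} tends to zero geometrically when the map is iterated.

Algorithm~\ref{alg:main} shrinks $Q$ along the returned directions, which is a form of Shor's space dilation \cite{Shor}. Each successful epoch gives a cutting plane, as in hybrid projection methods \cite{SS}; extragradient steps are paired with cuts in \cite{Log} as well. The centres are chosen by the centre-of-gravity rule \cite{Lev,New}, applied to a Gaussian measure $\gamma$ instead of volume. We call $c$ a \emph{centre} of a convex set $P$ if every half-space whose boundary contains $c$ carries between $1/3$ and $2/3$ of the mass $\gamma(P)$. The centroid of the restriction of $\gamma$ to $P$ is a centre (Lemma~\ref{lem:known}). The slack in this definition leaves room for approximating the centroid by sampling, as in \cite{BV}. The method stops when it finds an accuracy certificate in the sense of \cite{NOR}, that is, weights $\alpha_j\ge0$ with sum $1$ and
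\begin{equation}\label{eq:cert}
\max_{u\in\cB}\sum_{j\in J}\alpha_j\ip{v_j}{y_j-u}
=\sum_{j\in J}\alpha_j\ip{v_j}{y_j-x^0}+D\Big\|\sum_{j\in J}\alpha_jv_j\Big\|\le\varepsilon.
\end{equation}
Searching for such weights is a convex problem that requires no oracle calls.

\begin{algorithm}[t]
\caption{Method with Batching, Space Dilation and Gaussian Cuts}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Parameters:} point $x^0$, radius $D$, accuracy $\varepsilon$, epoch length $m$, batch size $b$
\For{stages $K=1,2,4,\dots$}
\State $\rho=20D/\sqrt K$, \ $\gamma=\mathcal N(x^0,(\rho/8)^2I)$, \ $Q_1=I$, \ $P=\R^d$, \ $J=\emptyset$
\For{$k=1,\dots,K$}
\State Take a centre $c_k$ of $P$ and set $(y_k,v_k,e_k,\bar e_k)=\textsc{Epoch}(c_k,Q_k,\rho,\varepsilon)$
\If{the epoch is successful}
\State $J\gets J\cup\{k\}$, \quad $P\gets P\cap\{u:\ip{v_k}{u-c_k}\le0\}$
\State \textbf{if} some weights satisfy \eqref{eq:cert} \textbf{then return} $\hat x=\sum_{j\in J}\alpha_jy_j$
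\EndIf
\State $f_k=(I-\frac1KQ_k^{-1})e_k$, \quad $\bar f_k=(I-\frac1KQ_k^{-1})\bar e_k$
\State $Q_{k+1}=Q_k-\frac1{16}(f_kf_k^\top+\bar f_k\bar f_k^\top)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For a compact test set $\mathcal C\subseteq\cB$, accuracy is measured by
\[
\Gap(x)=\sup_{u\in\mathcal C}\big[\ip{F(u)}{x-u}+g(x)-g(u)\big].
\]
The complexity is expressed through
\begin{equation}\label{eq:K}
\lambda_K=\frac{\bar L_{[K]}}{\sqrt{mb}}+\frac{L_{[K]}}m,\qquad
\cK(\mu)=\min\{K\ge1:\ \lambda_K\le\mu K\}.
\end{equation}
From now on, all constants hidden in $\cO(\cdot)$ are absolute.

\begin{theorem}\label{th:gap}
Let Assumption~\ref{ass} hold, and let $m,b\ge1$ be any integers. Algorithm~\ref{alg:main} stops almost surely, and its output always satisfies $\Gap(\hat x)\le\varepsilon$. The expected number of epochs is
\[
\cO\big(\cK(\varepsilon/D^2)\big).
\]
Each epoch uses two full evaluations of $F$ and at most $m$ iterations, and each iteration evaluates one batch at three points.
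\end{theorem}

The proof is in Appendix~\ref{app:gap}. Put differently, for every $K$ the accuracy
\[
\varepsilon=\frac{D^2}{mK}\left(\sqrt{\frac mb}\,\bar L_{[K]}+L_{[K]}\right)
\]
costs $\cO(mK)$ iterations in expectation. Taking $m=\lceil1/p\rceil$ and using only $\bar L_{[K]}\le\bar L$ and $L_{[K]}\le L$ gives back \eqref{eq:old}, up to an additive $\cO(1)$ epochs.

To make the residual small, we use recursive regularization \cite{AZ,CL}, as Zhou \cite{Zhou} does. Put
\[
D_j=4^{-j}D,\qquad \mu_j=\frac{2^j\varepsilon}{6D},\qquad g_j=g+\sum_{i=0}^j\frac{\mu_i}2\|\cdot-x^i\|^2 .
\]
Round $j=0,1,\dots$ works with $g_j$ in place of $g$ and has two steps.
\begin{enumerate}
\item Run \textsc{Epoch}$(x^j,I,8D_j,\mu_jD_j^2)$. If it is successful, stop and return $y$ together with $w=v-\sum_{i\le j}\mu_i(y-x^i)$.
\item Otherwise, let $x^{j+1}$ be the output of Algorithm~\ref{alg:main} with point $x^j$, radius $D_j$ and accuracy $\mu_jD_j^2/16$.
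\end{enumerate}

\begin{theorem}\label{th:res}
Let Assumption~\ref{ass} hold, and let $\cB$ contain a solution. The procedure above stops almost surely and returns $w\in F(y)+\partial g(y)$ with $\|w\|\le\varepsilon$. The expected number of epochs is $\cO(\cK(\varepsilon/D))$.
\end{theorem}

The proof is in Appendix~\ref{app:res}. It also works if $\partial g$ is replaced by any maximally monotone operator with a free resolvent.

We now count oracle calls. To treat both criteria together, write $\mu=\varepsilon/D^2$ for the gap and $\mu=\varepsilon/D$ for the residual. For $b\le n$ and $m=\lceil n/b\rceil$, an epoch costs at most $2n+3mb\le8n$ calls, and $\lambda_K\le\bar L_{[K]}/\sqrt n+bL_{[K]}/n$. For $b\le\sqrt n$ this is at most $2\bar L_{[K]}/\sqrt n$. Together with \eqref{eq:mono} and \eqref{eq:spec}, this yields the following.

\begin{corollary}\label{cor}
Let $b\le n$ and $m=\lceil n/b\rceil$. The expected oracle complexity in Theorems~\ref{th:gap} and~\ref{th:res} is
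\[
\cO\Big(n\min\big\{K\ge1:\ \sqrt n\,\bar L_{[K]}+bL_{[K]}\le\mu nK\big\}\Big).
\]
For $b\le\sqrt n$ it is $\cO(n\min\{K\ge1:\bar L_{[K]}\le\mu\sqrt nK\})$. In particular, it is then
\begin{equation}\label{eq:schatten}
\cO\Big(n+n^{\frac{q+2}{2q+2}}\big(\|\sigma\|_q/\mu\big)^{\frac q{q+1}}\Big)
\end{equation}
simultaneously for all $q\ge2$ and all $H$ satisfying \eqref{eq:H}.
\end{corollary}

The limit $q=\infty$ is the bound of \cite{PPBG,Zhou}, while $q=2$ gives $\cO(n+(\tr H)^{1/3}(n/\mu)^{2/3})$. The method knows neither $H$ nor $q$.

The next theorem shows that Corollary~\ref{cor} is tight for $b\le\sqrt n$. By \eqref{eq:mono}, it covers every decay of $\bar L_{[K]}$ that can occur.

\begin{theorem}\label{th:low}
Let $\Lambda_k>0$ be non-increasing with $k\Lambda_k^2$ non-decreasing. Fix $n\ge1$, $\varepsilon>0$ and $B\ge D>0$, and put
\[
K_\Lambda=\min\{K\ge1:\ \Lambda_KD^2\le\varepsilon\sqrt nK\}.
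\]
Let $x^0=0$ and $\mathcal C=\cB$, and let $g$ be the indicator function of $\cB$. The following holds for all large enough $d$. For every randomized algorithm that makes at most $nK_\Lambda/1024$ calls, all at points of norm at most $B$, there is a problem satisfying Assumption~\ref{ass} and $\bar L_{[k]}\le\Lambda_k$ for all $k$ on which $\PP(\Gap(\hat x)\le\varepsilon)\le5/8$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. On these problems our methods query only points of norm at most $26D$ (Lemmas~\ref{lem:epoch} and~\ref{lem:cuts}), so they belong to the class of algorithms considered. Markov's inequality extends the bound to the expected cost of methods that are always correct. It extends to the residual because $\Gap(y)\le2D\|w\|$ for $w\in F(y)+\partial g(y)$. For $\Lambda_k=\Lambda_1k^{-1/q}$ the hard problems satisfy \eqref{eq:H} with $\|\sigma\|_q\le\Lambda_1$, so \eqref{eq:schatten} is optimal for every $q\ge2$.

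Finally, if the matrix $H$ is known, one can exploit faster decay as well.

\begin{proposition}\label{pr:known}
Let Assumption~\ref{ass} and \eqref{eq:H} hold, and let $b\le\sqrt n$, $m=\lceil n/b\rceil$ and $\mu=\varepsilon/D^2$. In stage $K$ of Algorithm~\ref{alg:main}, keep all $Q_k$ equal to $(I+\frac{2^{36}}{n\mu^2K^2}H)^{-1}$. Then gap $\varepsilon$ is reached with $\cO(nK_H)$ expected calls, where
\[
K_H=\min\Big\{K\ge1:\ \ln\det\Big(I+\frac H{n\mu^2K^2}\Big)\le K\Big\}.
\]
\end{proposition}

The proof closes Appendix~\ref{app:gap}. Since $\ln(1+x^2)\le\frac2qx^q$ for $0<q\le2$, this extends \eqref{eq:schatten} for the gap to all $q>0$, with a factor depending on $q$. Theorem~\ref{th:low} does not reveal $H$ to the algorithm, so we make no optimality claim for this variant.

\section{Examples}

We illustrate the estimates analytically; no numerical experiments are reported. Let $b\le\sqrt n$ and $\kappa=\bar L/(\mu\sqrt n)\ge1$. The bounds of \cite{PPBG,Zhou} then amount to $\cO(\kappa)$ passes over the data.

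\begin{example}[Terms that depend on few features]
Suppose that $F_i$ is $L_i$-Lipschitz and depends on $x$ only through $d_0$ linear forms, which may be unknown and may change with $i$. Generalized linear models have $d_0=1$. Let $\Pi_i$ be the orthogonal projector onto the span of these forms. Then \eqref{eq:H} holds with $H=\frac1n\sum_iL_i^2\Pi_i$, and $\tr H\le d_0\bar L^2$ for the constant $\bar L^2=\frac1n\sum_iL_i^2$ of \cite{PPBG}. Hence $\cO(\min\{\kappa,d_0^{1/3}\kappa^{2/3}\})$ passes suffice, for every $d$ and every $g$.
\end{example}

\begin{example}[Power-law spectrum]
If $\sigma_j\le\bar Lj^{-\beta}$ with $0<\beta<1/2$, then \eqref{eq:spec} gives $\bar L_{[K]}\le\bar LK^{-\beta}/\sqrt{1-2\beta}$. For fixed $\beta$, the number of passes falls from order $\kappa$ to order $\kappa^{1/(1+\beta)}$.
\end{example}

\section{Conclusion}

The oracle complexity of monotone finite-sum variational inequalities is governed by the whole sequence $\bar L_{[K]}$, and one method attains it for all such sequences and all batch sizes up to $\sqrt n$. The gain concerns calls of the terms. Unlike the method of \cite{PPBG}, ours needs $D$ and $\varepsilon$, stores its cuts, computes centres of polyhedra, and has large constants. A cheaper implementation is the main open problem. We also leave open the optimal number of iterations for $b>\sqrt n$, and whether \eqref{eq:schatten} holds for $q<2$ when $H$ is unknown.

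\appendix

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

The proof rests on four lemmas. The first collects two published facts.

\begin{lemma}\label{lem:known}
\emph{(i) \cite[Lemma 5.12]{LV}} For a log-concave probability density on $\R^d$, every half-space containing the centroid has probability at least $\exp(-1)$.

\emph{(ii) \cite{Sid}} If $(Z_j)$ is a centred Gaussian vector and $\theta_j>0$, then $\PP(|Z_j|\le\theta_j\text{ for all }j)\ge\prod_j\PP(|Z_j|\le\theta_j)$.
\end{lemma}

The second lemma charges the failure of an epoch to the directions it returns.

\begin{lemma}\label{lem:epoch}
In Algorithm~\ref{alg:epoch} we have $\|z^t-c\|\le\rho$ for $t\le T$, and both lists in line~\ref{l:draw} satisfy $\sum_j|h_j|^2\le1$. Moreover,
\[
\PP\big(\eqref{eq:test}\text{ fails}\big)\le2^{14}\eta^2\,\EE\Big[\ell(e)^2+\frac mb\,\bar\ell(\bar e)^2\Big].
\]
\end{lemma}

\begin{proof}
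Shift the origin so that $c=0$. Write $(h,h')=\ip{h}{Q^{-1}h'}$ and $R=R_T\ge\rho$. The index $T$ is well defined because $R_m\ge\rho$. Since $Q\preceq I$, we have $\|h\|\le|h|$ and $|Qh|=\|h\|_Q\le\|h\|$.

\emph{Step 1: sizes of the steps.} By the definitions,
\begin{equation}\label{eq:rec}
ty^t=(t-1)y^{t-1}-r^t,\quad tz^t=(t-1)y^{t-1}-r^{t-1},\quad t(z^t-y^t)=\delta^t.
\end{equation}
Put $h^t=(t-1)(z^t-z^{t-1})$. Then $z^1=h^1=0$. Let $2\le t\le T$. For $j<t$ we have $R_j<\rho$, so $|r^j|,|\delta^j|<\rho$. By \eqref{eq:rec}, $y^{t-1}=-\frac1{t-1}\sum_{j<t}r^j$, which gives $|y^{t-1}|\le\rho$ and $|z^t|\le\rho$. Again by \eqref{eq:rec},
\[
h^t=-\tfrac{t-1}t(y^{t-1}+r^{t-1})-\delta^{t-1},
\]
so $|h^t|\le3\rho$. Thus $\sum_{t\le T}(|z^t|^2+|h^t|^2)\le10m\rho^2$. Also $\sum_{t\le T}|\delta^t|^2\le R^2$, so both lists are admissible. The definition of \textsc{Draw} and the homogeneity of $\ell$ and $\bar\ell$ give
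\begin{equation}\label{eq:draw}
\EE\,\ell(e)^2=\EE\sum_{t\le T}\frac{\ell(\delta^t)^2}{R^2},\qquad
\EE\,\bar\ell(\bar e)^2=\EE\sum_{t\le T}\frac{\bar\ell(z^t)^2+\bar\ell(h^t)^2}{10m\rho^2}.
\end{equation}

\emph{Step 2: a pathwise inequality.} Put $V^0=0$ and $V^t=t\eta Q(F(y^t)+\omega^t)$. From \eqref{eq:rec},
\[
(t-1)(y^t-y^{t-1})=-y^t-r^t,\qquad t(y^t-y^{t-1})=-y^{t-1}-r^t .
\]
For $t\ge2$, write the monotonicity inequality for $F+\partial g$ at $y^t$ and $y^{t-1}$, and multiply it by $t(t-1)\eta$. This gives
\[
0\le-(V^t,y^t+r^t)+(V^{t-1},y^{t-1}+r^t).
\]
For $t=1$ the right-hand side is zero. Summing over $t$, we get
\begin{equation}\label{eq:tel}
-(V^T,y^T)\ge\sum_{t=1}^T(V^t-V^{t-1},r^t).
\end{equation}
Decompose $V^t=r^t+E^t-W^t$, where $E^0=W^0=0$ and
\begin{align*}
W^t&=t\eta Q(\Delta^t-F(z^t)),\\
E^t&=t\eta Q(F(y^t)-F(z^t))+t\big(y^t-a^t+\eta Q(\Delta^t+\omega^t)\big).
\end{align*}
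Let $\zeta^t=W^t-W^{t-1}$, and set
\[
\mathcal E^2=\sum_{t\le T}|E^t|^2,\qquad \mathcal Z^2=\sum_{t\le T}|\zeta^t|^2,\qquad \mathcal M=\sum_{t\le T}(\zeta^t,r^{t-1}).
\]
The three parts of the sum in \eqref{eq:tel} satisfy
\begin{align*}
\sum_{t\le T}(\delta^t,r^t)&=\tfrac12|r^T|^2+\tfrac12\sum_{t\le T}|\delta^t|^2=\tfrac12R^2-T\eta\varepsilon,\\
\sum_{t\le T}(E^t-E^{t-1},r^t)&=(E^T,r^T)-\sum_{t<T}(E^t,\delta^{t+1})\ge-\mathcal ER,\\
\sum_{t\le T}(\zeta^t,r^t)&=\mathcal M+\sum_{t\le T}(\zeta^t,\delta^t)\le\mathcal M+\mathcal ZR .
\end{align*}
Since $V^T=T\eta Qv$, it follows that
\begin{equation}\label{eq:path}
\begin{aligned}
T\eta\big(\ip v{c-y}+\varepsilon\big)&\ge\tfrac12R^2-(\mathcal E+\mathcal Z)R-\mathcal M,\\
T\eta\|v\|_Q&\le R+\mathcal E+|W^T|.
\end{aligned}
\end{equation}

\emph{Step 3: the errors.} By \eqref{eq:rec} and line~\ref{l:prox}, $|E^t|\le\eta\ell(\delta^t)+\rho/(32\sqrt m)$. Hence $\mathcal E\le\eta(\sum_t\ell(\delta^t)^2)^{1/2}+R/32$. Markov's inequality and \eqref{eq:draw} give
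\[
\PP(\mathcal E>R/16)\le2^{10}\eta^2\,\EE\,\ell(e)^2 .
\]
With $\xi_t=F_{S^t}-F$, line~\ref{l:est} yields
\[
\zeta^t=\eta Q\big[(t-1)\big(\xi_t(z^t)-\xi_t(z^{t-1})\big)+\xi_t(z^t)-\xi_t(c)\big].
\]
The event $\{t\le T\}$ and the vectors $z^t,z^{t-1},r^{t-1}$ are determined before $S^t$ is drawn. Thus the $\zeta^t$, extended by zero for $t>T$, are martingale differences. As the $b$ indices are independent, the conditional second moment of $|\zeta^t|$ on $\{t\le T\}$ is at most $\frac{2\eta^2}b(\bar\ell(h^t)^2+\bar\ell(z^t)^2)$. Put $\nu=\frac{20m\eta^2}b\EE\,\bar\ell(\bar e)^2$. By \eqref{eq:draw} and $|r^{t-1}|\le\rho$,
\[
\EE|W^T|^2=\EE\mathcal Z^2\le\nu\rho^2,\qquad \EE\mathcal M^2\le\nu\rho^4 .
\]
So each of the events $|W^T|>\rho/16$, $\mathcal Z>\rho/16$ and $\mathcal M>\rho^2/16$ has probability at most $256\nu$.

Outside these three events and $\{\mathcal E>R/16\}$, the first right-hand side in \eqref{eq:path} is at least $\frac5{16}R^2$ and the second is at most $\frac{18}{16}R$. Since $\frac5{18}R\ge\frac\rho4$, inequality \eqref{eq:test} then holds. It remains to add the four probabilities and note that $3\cdot256\cdot20\le2^{14}$.\qed
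\end{proof}

The third lemma shows that the dilations prevent bad directions from being reused.

\begin{lemma}\label{lem:metric}
In stage $K$ of Algorithm~\ref{alg:main} we have $\frac1KI\preceq Q_{k+1}\preceq Q_k\preceq I$ and $\det Q_k\ge(7/8)^K$. Moreover, the sums over the executed epochs satisfy
\[
\sum_k\ell(e_k)^2\le25KL_{[K]}^2,\qquad \sum_k\bar\ell(\bar e_k)^2\le25K\bar L_{[K]}^2 .
\]
\end{lemma}

\begin{proof}
Assume inductively that $Q_k\succeq I/K$. Since $\|e_k\|_{Q_k^{-1}}\le1$, we have $e_ke_k^\top\preceq Q_k$, and so
\[
f_kf_k^\top\preceq(Q_k-I/K)^2Q_k^{-1}\preceq Q_k-I/K .
\]
The same holds for $\bar f_k$. Hence $Q_{k+1}-I/K\succeq\frac78(Q_k-I/K)\succeq0$. Furthermore, $Q_k^{-1/2}Q_{k+1}Q_k^{-1/2}=I-X$ with $X\succeq0$ and $\tr X\le1/8$, so $\det Q_{k+1}\ge\frac78\det Q_k$.

Summing the updates gives $\sum_kf_kf_k^\top\preceq16I$. Also $\|e_k-f_k\|^2=K^{-2}\ip{e_k}{Q_k^{-2}e_k}\le1/K$, so $\sum_k(e_k-f_k)(e_k-f_k)^\top\preceq I$. Therefore both families $(f_k/4)$ and $(e_k-f_k)$, padded with zeros, are feasible in \eqref{eq:profile}. Since $\ell$ is a seminorm, $(\sum_k\ell(e_k)^2)^{1/2}\le(4+1)\sqrt KL_{[K]}$. The argument for $\bar\ell(\bar e_k)$ is identical.\qed
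\end{proof}

The fourth lemma bounds the number of cuts. The changes of the metric enter only through a determinant, and the dimension does not enter at all.

\begin{lemma}\label{lem:cuts}
Suppose that the matrices of stage $K$ satisfy $I\succeq Q_1\succeq Q_2\succeq\dots\succ0$ and $\det Q_k\ge(7/8)^K$. If the method has not stopped after epoch $k$, then $|J|<K/2$ and $\gamma(P)\ge\exp(-K/4)$. In particular, all required centres exist. They satisfy $\|c_k-x^0\|\le5D$.
\end{lemma}

\begin{proof}
Put $s=\rho/8$. The first two claims are trivial if $J=\emptyset$. Otherwise no weights satisfy \eqref{eq:cert}, so the minimax theorem gives $z\in\cB$ with $\ip{v_j}{y_j-z}>\varepsilon$ for all $j\in J$. In particular $v_j\ne0$. Adding \eqref{eq:test}, we obtain
\[
\ip{v_j}{c_j-z}>2s\|v_j\|_{Q_j}\ge2s\|v_j\|_{Q_k}\qquad(j\in J).
\]
Hence $P\supseteq z+A$, where $A=\{h:|\ip{v_j}h|\le2s\|v_j\|_{Q_k}\text{ for all }j\in J\}$.

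Let $\gamma_Q$ denote $\mathcal N(0,s^2Q)$. As $A=-A$, averaging the density over $h$ and $-h$ gives
\[
\gamma(z+A)\ge\exp\big(-\|z-x^0\|^2/(2s^2)\big)\,\gamma_I(A)\ge\exp(-0.08K)\,\gamma_I(A).
\]
Since $Q_k\preceq I$, the density of $\gamma_I$ is pointwise at least $\sqrt{\det Q_k}$ times that of $\gamma_{Q_k}$. Under $\gamma_{Q_k}$, each constraint in $A$ allows two standard deviations, so $\gamma_{Q_k}(A)\ge0.95^{|J|}$ by Lemma~\ref{lem:known}(ii). On the other hand, each cut passes through a centre and keeps at most $2/3$ of the mass. Using $0.08+\frac12\ln\frac87<\frac16$, we conclude that
\[
\exp(-K/6)\cdot0.95^{|J|}\le\gamma(P)\le(2/3)^{|J|}.
\]
Because $\ln(1.5\cdot0.95)>1/3$, this gives $|J|<K/2$, and then $\gamma(P)\ge\exp(-K/4)$. A centre of $P$ exists by Lemma~\ref{lem:known}(i).

Finally, let $c\neq x^0$ be a centre. The half-space $\{u:\ip{c-x^0}{u-c}\ge0\}$ has $\gamma$-mass at least $\frac13\exp(-K/4)$ and at most $\exp(-\|c-x^0\|^2/(2s^2))$. Therefore $\|c-x^0\|^2\le\frac{12.5D^2}K(\frac K4+\ln3)\le25D^2$.\qed
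\end{proof}

\noindent\textit{Proof of Theorem \ref{th:gap}.}
For every $u$, the monotonicity of $F$ and the inclusion $v_j-F(y_j)\in\partial g(y_j)$ give
\[
\ip{F(u)}{y_j-u}+g(y_j)-g(u)\le\ip{v_j}{y_j-u}.
\]
Average this with the weights $\alpha_j$, and use the convexity of $g$ and \eqref{eq:cert}. We get $\Gap(\hat x)\le\varepsilon$.

To bound the cost, put $\mu=\varepsilon/D^2$ and $K_*=\cK(\mu)$. Condition on reaching a stage $K\ge K_*$. In this stage $m\eta=200/(\mu K)$, and $\lambda_K\le\lambda_{K_*}\le\mu K_*$. Apply Lemma~\ref{lem:epoch} to each executed epoch, conditionally on the past, and then apply Lemma~\ref{lem:metric}. The expected number of unsuccessful epochs is at most
\[
25\cdot2^{14}K\eta^2\Big(L_{[K]}^2+\frac mb\bar L_{[K]}^2\Big)\le25\cdot2^{14}K(m\eta\lambda_K)^2\le2^{14}\cdot10^6\,\frac{K_*^2}K .
\]
By Lemmas~\ref{lem:metric} and~\ref{lem:cuts}, a stage that ends without an output contains more than $K/2$ unsuccessful epochs. By Markov's inequality, this has probability at most $(2\cdot10^5K_*/K)^2$.

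Let $K_1$ be the smallest power of two with $K_1\ge4\cdot10^5K_*$. Every stage $K\ge K_1$ ends without an output with conditional probability at most $1/4$. So the method stops almost surely, and the expected number of epochs is at most $K_1+\sum_{j\ge0}4^{-j}2^jK_1=3K_1=\cO(K_*)$.\qed

\medskip
\noindent\textit{Proof of Proposition \ref{pr:known}.}
Since $m\ge\sqrt n$ and $mb\ge n$, we have $\eta^2(1+m/b)\le8\cdot10^4/(n\mu^2K^2)$. If $\|h\|_{Q_k^{-1}}\le1$, then $\ell(h)^2\le\bar\ell(h)^2\le\|h\|_H^2\le2^{-36}n\mu^2K^2$. By Lemma~\ref{lem:epoch}, each epoch fails with conditional probability at most $1/16$. For $K\ge2^{18}K_H$ we have $\ln\det Q_k^{-1}\le K_H\le K\ln\frac87$, so Lemma~\ref{lem:cuts} applies. Such a stage therefore ends without an output with probability at most $1/8$. In earlier stages the centres exist too: a cut with $v_k\ne0$ keeps at least $1/3$ of the mass, and $v_k=0$ gives \eqref{eq:cert} at once. Summing over the stages as above gives $\cO(K_H)$ expected epochs, each of cost at most $8n$.\qed

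\section{Proof of Theorem \ref{th:res}}\label{app:res}

Let $g_{-1}=g$, and let $x^*_{-1}\in\cB$ be a solution. For $j\ge0$, the operator $F+\partial g_j$ is maximally monotone and $\mu_j$-strongly monotone. Denote its unique zero by $x_j^*$.

\emph{Distances.} We show by induction that $\|x^j-x^*_{j-1}\|\le D_j$. This holds for $j=0$. Since $\mu_j(x^j-x_j^*)\in(F+\partial g_{j-1})(x_j^*)$, monotonicity gives $\ip{x^j-x_j^*}{x_j^*-x_{j-1}^*}\ge0$. The induction hypothesis then implies
\begin{equation}\label{eq:dist}
\|x^j-x_j^*\|^2+\|x_j^*-x_{j-1}^*\|^2\le D_j^2 .
\end{equation}
So we may take $u=x_j^*$ in the certificate \eqref{eq:cert} of round $j$, and obtain
\[
\mu_j\|x^{j+1}-x_j^*\|^2\le\mu_j\sum_k\alpha_k\|y_k-x_j^*\|^2\le\sum_k\alpha_k\ip{v_k}{y_k-x_j^*}\le\frac{\mu_jD_j^2}{16}.
\]
This completes the induction.

\emph{Correctness.} Suppose that the procedure stops in round $j$. We have $\ip v{y-x_j^*}\ge0$, so \eqref{eq:dist} gives $\ip v{x^j-y}\le D_j\|v\|$. Inequality \eqref{eq:test} with $\rho=8D_j$ now yields $\|v\|\le\mu_jD_j$. By strong monotonicity, $\|y-x_j^*\|\le D_j$. Using \eqref{eq:dist} again, for $i\le j$ we get
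\[
\|y-x^i\|\le D_j+\sum_{l=i+1}^jD_l+D_i\le\tfrac73D_i .
\]
By construction $w\in F(y)+\partial g(y)$. Since $\mu_iD_i=2^{-i}\varepsilon/6$, we have $\|w\|\le\frac\varepsilon6(1+\frac{14}3)\le\varepsilon$.

\emph{Cost.} Let $K_0=\cK(\mu_0/16)$. As $\lambda_K$ is non-increasing, $K_0\le96\,\cK(\varepsilon/D)$. By \eqref{eq:mono},
\begin{equation}\label{eq:decay}
\frac{\lambda_K}K\le\Big(\frac{K_0}K\Big)^{3/2}\frac{\mu_0}{16}\qquad(K\le K_0).
\end{equation}
Hence $\cK(\mu_j/16)\le\lceil2^{-2j/3}K_0\rceil$. The regularizers do not affect $\lambda_K$, so by Theorem~\ref{th:gap} round $j$, if reached, takes $\cO(1+2^{-2j/3}K_0)$ epochs in expectation.

The first epoch of round $j$ has $Q=I$ and $m\eta=32/\mu_j$. By Lemma~\ref{lem:epoch} and \eqref{eq:decay} with $K=1$, it fails with conditional probability at most $2^{14}(m\eta\lambda_1)^2\le2^{16}K_0^3\,4^{-j}$. The expected number of rounds is therefore $\cO(1+\ln K_0)$. Summing over the rounds gives $\cO(K_0)$ epochs in expectation.\qed

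\section{Proof of Theorem \ref{th:low}}\label{app:low}

We hide a chain by a random rotation, following \cite{WS}, and give each link to a random term, in the spirit of \cite{ACD}. This requires a monotone chain that ignores small coordinates. We build one from the play operator of hysteresis theory \cite{KP}.

Fix $N\ge1$ and $a>0$, and let $\tau=a/(4N)$. For $x\in\R^N$ set $w_0=a$, let $w_j$ be the projection of $w_{j-1}$ onto $[x_j-j\tau,x_j+j\tau]$, and put $\phi_j(x)=w_j-w_{j-1}$. Note that $\phi_j$ depends only on $x_1,\dots,x_j$.

\begin{lemma}\label{lem:chain}
\emph{(i)} The map $\phi$ is monotone and $2$-Lipschitz.

\emph{(ii)} If $j\ge2$ and $|x_{j-1}|,|x_j|\le\tau/2$, then $\phi_j(x)=0$.

\emph{(iii)} If $|x_N|\le\tau/2$ and $\xi=(a,\dots,a,a/2)$, then $\ip{\phi(\xi)}{x-\xi}>a^2/16$.
\end{lemma}

\begin{proof}
(i) By the definition of the projection, $x_j-w_j$ is a subgradient of $j\tau|\cdot|$ at $\phi_j(x)$. Mark with a tilde the differences of the quantities computed for two inputs. Then $\tilde\phi_j(\tilde x_j-\tilde w_j)\ge0$. Since $\tilde w_0=0$,
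\[
\ip{\tilde\phi}{\tilde x}\ge\sum_j(\tilde w_j-\tilde w_{j-1})\tilde w_j=\tfrac12\tilde w_N^2+\tfrac12\|\tilde\phi\|^2\ge\tfrac12\|\tilde\phi\|^2,
\]
which gives both claims.

(ii) We have $|w_{j-1}-x_j|\le|w_{j-1}-x_{j-1}|+\tau\le j\tau$, so $w_j=w_{j-1}$.

(iii) We have $\phi(\xi)=(0,\dots,0,-a/4)$, so the product equals $\frac a4(\frac a2-x_N)\ge\frac{3a^2}{32}$.\qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:low}.}
It suffices to find a distribution of problems on which every deterministic algorithm succeeds with probability at most $5/8$. Outputs outside $\cB$ have infinite gap, so we may assume $\hat x\in\cB$.

\emph{The case $K_\Lambda\le32$.} Fix a unit vector $u$. Let one uniformly chosen term be the constant $\pm2n\varepsilon u/D$, with a uniform sign, and let the other terms vanish. At any point of $\cB$, the gaps for the two signs add up to $4\varepsilon$, so no output suits both. The algorithm makes at most $n/4$ calls and finds the nonzero term with probability at most $1/4$. Its success probability is at most $\frac14+\frac12\cdot\frac34=\frac58$.

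\emph{The case $K_\Lambda\ge33$: the problem.} Put $N=\lfloor(K_\Lambda-1)/32\rfloor\ge K_\Lambda/64$, so that the algorithm makes at most $nN/16$ calls. Let $a=D/\sqrt N$. Draw a uniformly random $d\times N$ matrix $U$ with orthonormal columns $u_j$, and independent uniform indices $i_1,\dots,i_N\in\{1,\dots,n\}$. Define
\[
F_i(x)=\frac{\sqrt n\Lambda_N}2\sum_{j:\,i_j=i}\phi_j(U^\top x)\,u_j,
\qquad\text{so that}\quad F(x)=\frac{\Lambda_N}{2\sqrt n}\,U\phi(U^\top x).
\]
By Lemma~\ref{lem:chain}(i), $F$ is monotone and \eqref{eq:H} holds with $H=\Lambda_N^2UU^\top$. A solution exists because $\cB$ is compact. By \eqref{eq:spec} and the assumptions on $(\Lambda_k)$, we have $\bar L_{[k]}^2\le\Lambda_N^2\min\{1,N/k\}\le\Lambda_k^2$.

Suppose that $|\ip{u_N}{\hat x}|\le\tau/2$. Testing the gap at $U\xi\in\cB$ and using Lemma~\ref{lem:chain}(iii), we get
\begin{equation}\label{eq:bad}
\Gap(\hat x)>\frac{\Lambda_ND^2}{32\sqrt nN}\ge\frac{\Lambda_{K_\Lambda-1}D^2}{\sqrt n\,(K_\Lambda-1)}>\varepsilon .
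\end{equation}

\emph{An auxiliary oracle.} Run the algorithm against an oracle with a counter $k$, initially $0$. On a call $(i,x)$, the oracle first increases $k$ by one if $k<N$ and $i=i_{k+1}$. It then returns the sum defining $F_i(x)$, restricted to $j\le k$. Call a query or the output \emph{regular} if $|\ip{u_j}x|\le\tau/2$ for all $j>k$, where $k$ is the counter just before it. At a regular query, Lemma~\ref{lem:chain}(ii) shows that all summands with $j\ge k+2$ vanish, so the answer is the true $F_i(x)$. Thus, if all queries are regular, the auxiliary run coincides with the true run.

Condition on $i_1,\dots,i_N$. The event that the counter equals $k$ before a given query is determined by $u_1,\dots,u_k$, and on this event so is the query $x$. Given these columns, each $u_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, $|\ip{u_j}x|>\tau/2$ has conditional probability at most $4B^2/(\tau^2(d-N))$. The same applies to the output. By a union bound, for large $d$ all queries and the output are regular with probability at least $7/8$.

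\emph{The speed of the counter.} When the counter first reaches $k<N$, the index $i_{k+1}$ is still uniform and independent of $U$ and of the past. Until it is called, the answers do not depend on it. Hence the probability that the counter reaches $k$ and then moves on within $n/8$ calls is at most $1/8$. The expected number of such quick moves is at most $N/8$. To reach $N$ within $nN/16$ calls, at least $N/2$ moves must be quick. By Markov's inequality, this has probability at most $1/4$.

With probability at least $5/8$, therefore, the two runs coincide, the final counter is below $N$, and the output is regular. Then \eqref{eq:bad} holds, so the success probability is at most $3/8$.\qed

\end{document}
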